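# A Variable Metric Proximal Point Algorithm with Cube-Root Complexity for Problems with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that sparsity of the solution is enough to improve on Nesterov's acceleration, and we determine by how much. Our scheme, called Carve, works on the Moreau envelope and can use any linearly convergent method for its sub-problems. On a composite sum of $n$ functions with condition number $Q$ and an $s$-sparse minimizer, it divides the optimality gap by $2^\ell$ with $\tilde O((n+n^{2/3}(sQ)^{1/3})\ell)$ component gradients, in any dimension. This improves on accelerated variance reduction when $s\ll\sqrt{Q/n}$, and this threshold is sharp up to logarithms. For deterministic full-gradient methods in high dimension, we prove that the minimax complexity is
$$\min\Big\{\sqrt Q\,\ell,\ \ s\ell+(sQ)^{1/3}\min(s,\ell)^{2/3}\Big\}$$
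up to a factor $O(\log^3Q)$. Without strong convexity, we obtain the optimal finite-sum complexity, up to logarithms, in terms of the $\ell_1$-norm of a solution.

## 1 Introduction

Many estimators in statistics and signal processing solve a problem of the form
$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq f_0(x)+\psi(x)\Big\},\qquad f_0=\frac1n\sum_{i=1}^nf_i. \tag{1}$$
Each $f_i$ is convex with an $L$-Lipschitz gradient, and $\psi$ is a closed proper convex function with a tractable proximal operator. The usual purpose of $\psi$, as in the Lasso and the Elastic-Net, is to make the solution $x^*$ sparse.

Suppose that $f$ is $\mu$-strongly convex and let $Q=L/\mu$. Dividing the optimality gap by $2^\ell$ takes $O(\sqrt Q\,\ell)$ full gradients with Nesterov's method [18], or $\tilde O((n+\sqrt{nQ})\ell)$ component gradients with Catalyst [11] or Katyusha [2]. These bounds are optimal when nothing is known about the solution [17, 21].

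Lin, Mairal and Harchaoui [12] replaced the extrapolation step of Catalyst by a variable metric step on the Moreau envelope. Their method, QNing, is often faster in experiments, but its worst-case bound is weaker than that of Catalyst. They also observed that a short memory works well when the solution is sparse. This suggests a question: *can a variable metric on the Moreau envelope turn the sparsity of the solution into a provably better complexity?*

We answer positively, with a metric that differs from L-BFGS. There are three main results.

1. **A cube-root rate.** If $x^*$ has at most $s$ nonzero entries, then $\tilde O((n+n^{2/3}(sQ)^{1/3})\ell)$ component gradients suffice. No incoherence or strict complementarity condition is needed, and the nonzero entries may be arbitrarily small. If $f$ is only convex and $\|x^*-x_0\|_1\le R$, accuracy $\varepsilon$ costs $\tilde O(n+n^{2/3}(LR^2/\varepsilon)^{1/3})$.

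2. **The cost of ill-conditioning is paid at most $s$ times.** For $s\le\sqrt Q$, a variant that does not know $s$ needs
$$s\ell+(sQ)^{1/3}\min(s,\ell)^{2/3} \tag{2}$$
full gradients, up to a factor $O(\log^3Q)$. The second term never exceeds $sQ^{1/3}$, whatever the accuracy.

3. **Lower bounds.** Every deterministic method needs a constant fraction of (2). In particular, $\Omega(Q^{1/3})$ gradients are necessary even if $x^*$ has a single nonzero entry. For randomized incremental methods, the bound in terms of $R$ and the threshold $s\approx\sqrt{Q/n}$ are optimal up to logarithms.

Section 2 reviews related work. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 gives the lower bounds, and Section 6 discusses what remains open.

## 2 Related work and preliminaries

### 2.1 First-order methods for sparse problems

Sparsity is classically used to replace $Q$ by a restricted condition number, under additional assumptions on the data [1, 13]. The dependence on that number is linear, or a square root after acceleration. Other analyses bound the time needed to identify the support, in terms of a strict complementarity margin [19]. Our results change the exponent of the condition number and involve no margin.

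### 2.2 Acceleration in mismatched geometries

The closest work concerns a question of Guzmán [8] on problems whose domain and regularity are measured in different norms. Near-optimal rates were recently obtained for Lipschitz functions [6, 16] and for smooth functions [15]; see also [14]. For a Euclidean-smooth function on an $\ell_1$-ball of radius $R$, the rate after $T$ gradients is $LR^2/T^3$ up to logarithms. The exponent $1/3$ in that setting is due to this line of work.

Restarting such a method after hard thresholding would give the smooth full-gradient case of Theorem 1(a), up to logarithms. It would not give (2). Moreover, lower bounds on $\ell_1$-balls [9] do not cover a prescribed small sparsity. Our contributions are the characterization (2), the upper and lower bounds for composite finite sums, and an outer loop whose extra cost is independent of $n$ and, apart from vector operations, of $d$.

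The algorithm borrows two ideas. The alternative between a descent step and an informative gradient comes from linear coupling [3] and its cutting-plane relatives [5]. Lemma 2 is a penalized version of the volume estimate behind the method of inscribed ellipsoids [20].

### 2.3 The Moreau envelope

We write $\|\cdot\|$ for the Euclidean norm. For $\kappa>0$ and $y\in\mathbb R^d$, let
$$h(u)=f(u)+\tfrac\kappa2\|u-y\|^2,\qquad p(y)=\arg\min h,\qquad F(y)=\min h .$$
The envelope $F$ is convex and satisfies $f(p(y))\le F(y)\le f(y)$. It has the same minimizers and the same minimum $f^*$ as $f$. Its gradient $\kappa(y-p(y))$ is $\kappa$-Lipschitz. If $f$ is $\mu$-strongly convex, then $F$ is $\frac{\kappa\mu}{\kappa+\mu}$-strongly convex [12, Proposition 1].

Our linear rates use the following condition, which is weaker than strong convexity with a sparse minimizer. The initial point $x_0$ lies in the domain of $f$.

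**Assumption (S).** The function $f$ has a minimizer $x^*$ with at most $s$ nonzero entries, and $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ whenever $f(x)\le f(x_0)$.

Throughout, $q=\kappa/\mu$.

## 3 Carve: a variable metric meta-algorithm

### 3.1 The main algorithm

**Inner loop: approximate gradients of the envelope.** The outer loop accesses $f$ through function values and the following primitive.

**Definition 1.** A pair $(z,g)$ is an *$\eta$-step at $y$* if, for all $u\in\mathbb R^d$,
$$f(u)\ge f(z)+\langle g,u-y\rangle+\frac{\|g\|^2}{2\kappa}-\eta\|g\|\,\|u-y\|. \tag{3}$$

Section 4.1 shows that such a pair is obtained by minimizing $h$ approximately with a method $\mathcal M$.

**Outer loop: a penalized inscribed ellipsoid.** We search for the solution in the form $a+bDc$. Here $a$ is an anchor point, $b>0$ is a scale, $c\in\mathbb R_+^{2d}$, and $(Dc)_i=c_i-c_{d+i}$.

A set $A$ of coordinates that are already believed to matter receives a discount $K\ge1$. Let $w_i=w_{d+i}=1/K$ for $i\in A$, let all other weights be $1$, and write $\|\xi\|_w=\sum_{i\le d}w_i|\xi_i|$. The score of the ellipsoid $\{c+Bv:\|v\|\le1\}\subset\mathbb R^{2d}$, with $B$ symmetric positive definite, is
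$$\Phi(c,B)=\log\det B+\sum_{j=1}^{2d}(1+\log w_j-w_jc_j)-\|Dc\|_w .$$
For a polyhedron $\Omega\subseteq\mathbb R^{2d}_+$, let $V(\Omega)$ be the supremum of $\Phi$ over the ellipsoids contained in $\Omega$. The matrix $B$ is the variable metric, and the center $c$ gives the current guess of the solution.

> **Algorithm 1:** one stage, $\mathsf{Carve}(x,\delta,T,a,A,K)$
>
> **Input:** point $x$, target gap $\delta>0$, integer $T\ge4$, anchor $a$, set $A$, discount $K$.
>
> Set $b=\frac16\sqrt{\delta T/\kappa}$, $\ \eta=1/(KT)$ and $\Omega=\mathbb R^{2d}_+$. Repeat $46T$ times:
>
> 1. Find an ellipsoid in $\Omega$ with $\Phi(c,B)\ge V(\Omega)-\frac1{40}$, and set $\zeta=Dc$. If $V(\Omega)<-T$, any $\zeta$ may be used.
> 2. Compute an $\eta$-step $(z,g)$ at $y=(1-\frac1T)x+\frac1T(a+b\zeta)$.
> 3. *Descent.* If $f(z)\le f(x)-\frac{\delta}{2T}$, set $x\leftarrow z$.
> 4. *Cut.* Otherwise, if $g\neq0$, form $\tilde g$ from $g/\|g\|$ by zeroing each entry $i$ of magnitude at most $w_i/T$. Set $\Omega\leftarrow\Omega\cap\{c':\langle\tilde g,Dc'-\zeta\rangle\le0\}$.
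>
> **Output:** $x$.

### 3.2 Restart strategies

**Known sparsity.** Given $\Delta_0\ge f(x_0)-f^*$, stage $j=1,2,\dots$ starts from the previous output $x$. It uses
$$\delta=4^{-j}\Delta_0,\qquad T=\max\{4,\lceil21(sq)^{1/3}\rceil\},\qquad A=\emptyset,\qquad K=1.$$
The anchor keeps the $s$ entries of $x$ of largest magnitude and is zero elsewhere.

**Known $\ell_1$-radius.** Given $R\ge\|x^*-x_0\|_1$, start from the point $z$ of a $\frac14$-step at $x_0$. Stage $j=1,2,\dots$ uses $\delta=4^{-j}\kappa R^2$, $T=\lceil(144\cdot4^j)^{1/3}\rceil$, $a=x_0$, $A=\emptyset$ and $K=1$.

**Adaptive strategy.** Let $q\ge2$ and $K=34\sqrt q$. A *cycle of size $T$* from a point $x$ does the following.

- It computes a $\frac14$-step $(z,g)$ at $x$ and sets $G=\|g\|^2/(2\kappa)$. If $g=0$, then $z$ is optimal by (3), and we stop.
- It takes for $A$ the indices of the $\min\{d,\lfloor T/(4\log K)\rfloor\}$ entries of $x$ of largest magnitude. The anchor $a$ equals $x$ on $A$ and zero elsewhere.
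- It runs $\mathsf{Carve}(x,2^iG/4,T,a,A,K)$ for $i=0,\dots,\lceil\log_2(25q)\rceil$, and returns the best point among $z$ and these outputs.

We run one thread for each power of two $T\in[4,106q]$. The threads take one step each in turn. Each thread repeats cycles of its own size, and starts every cycle from the best point among $x_0$ and those returned so far by any thread. This strategy needs neither $s$ nor $\Delta_0$.

## 4 Convergence and complexity analysis

We first study the two ingredients of a stage, then count the steps of the outer loop, and finally include the cost of the sub-problems.

### 4.1 Properties of the gradient approximation

**Lemma 1 (Two ways to compute a step).** *Let $g=\kappa(y-z)$.*

*(a) If $\kappa=L$ and $z$ is the proximal gradient update from $y$ with step size $1/L$, then $(z,g)$ is a $0$-step.*

*(b) If $\eta\le\frac14$ and*
$$h(z)-\min h\le\frac{\eta^2\kappa}{2}\|z-y\|^2, \tag{4}$$
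*then $(z,g)$ is an $\eta$-step.*

*Proof.* Part (a) is [4, Lemma 2.3]. For (b), let $p=p(y)$ and $e=h(z)-h(p)\le\eta^2\|g\|^2/(2\kappa)$. Strong convexity of $h$ gives $\kappa\|z-p\|\le\eta\|g\|$, and then
$$h(u)\ge h(p)+\tfrac\kappa2\|u-p\|^2\ge h(z)-e+\tfrac\kappa2\|u-z\|^2-\eta\|g\|\|u-z\|.$$
Expanding the squares yields
$$f(u)\ge f(z)+\langle g,u-z\rangle-e-\eta\|g\|\|u-z\|.$$
Substitute $u-z=u-y+g/\kappa$ and use the triangle inequality. The coefficient of $\|g\|^2/\kappa$ is at least $1-\eta-\eta^2/2\ge\frac12$. ∎

Condition (4) is the relative stopping criterion of [12], with a smaller constant.

### 4.2 Properties of the variable metric

Let $\chi(t)=t-1-\log t\ge0$. An ellipsoid in the orthant satisfies $\|Be_j\|\le c_j$ for every $j$. Hadamard's inequality therefore gives
$$\Phi(c,B)\le-\sum_j\chi(w_jc_j)-\|Dc\|_w\le0. \tag{5}$$
On a superlevel set of $\Phi$, both $c$ and $B$ are thus bounded and $\det B$ is bounded away from zero. Hence $V(\Omega)$ is attained whenever $\Omega$ has nonempty interior.

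**Lemma 2 (Nearly optimal ellipsoids contain each other's centers).** *If two ellipsoids in $\Omega$ have score at least $V(\Omega)-\frac1{40}$, then the center of each lies in the interior of the other.*

*Proof.* We only use that $\Phi(c,B)=\log\det B-\omega(c)$ with $\omega$ convex. This form is preserved by affine changes of variables, so we may assume that $(0,I)$ is optimal.

Write the inequalities of $\Omega$ as $\langle u_j,\cdot\rangle\le\beta_j$ with $\|u_j\|=1$. An ellipsoid lies in $\Omega$ exactly when $\langle u_j,c\rangle+\|Bu_j\|\le\beta_j$ for all $j$. These constraints are convex and hold strictly at $(0,I/2)$. The optimality conditions provide multipliers $\lambda_j\ge0$, on the constraints with $\beta_j=1$, such that
$$\sum_j\lambda_ju_ju_j^\top=I,\qquad-\sum_j\lambda_ju_j\in\partial\omega(0).$$

Take any ellipsoid $(c,B)$ in $\Omega$ and put $\alpha_j=\langle u_j,c\rangle$. For these constraints $u_j^\top Bu_j\le1-\alpha_j$, and
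$$V(\Omega)-\Phi(c,B)\ge-\log\det B-\sum_j\lambda_j\alpha_j. \tag{6}$$
Suppose that the left side is at most $\frac1{40}$. We bound the right side from below in two ways.

First, $-\sum_j\lambda_j\alpha_j\ge\sum_j\lambda_j(u_j^\top Bu_j-1)=\operatorname{tr}(B-I)$. The right side of (6) is therefore at least the sum of $\chi$ over the eigenvalues of $B$. Since $\chi(\frac12)>\frac1{40}$, every eigenvalue exceeds $\frac12$.

Second, Jensen's inequality gives
$$\log\det B=\sum_j\lambda_j\,u_j^\top(\log B)u_j\le\sum_j\lambda_j\log(1-\alpha_j).$$
We have $\chi(1-\alpha)\ge\frac{\alpha^2}{2(1+|\alpha|)}$ for $\alpha<1$, as well as $|\alpha_j|\le\|c\|$ and $\sum_j\lambda_j\alpha_j^2=\|c\|^2$. The right side of (6) is therefore at least $\frac{\|c\|^2}{2(1+\|c\|)}$, which forces $\|c\|\le\frac14$.

Thus the two centers are at distance at most $\frac12$, while all semi-axes are longer than $\frac12$. ∎

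### 4.3 Convergence analysis of the outer loop

**Proposition 1 (One stage).** *Suppose that $f(x)-f^*\le4\delta$ and that some minimizer $x^*$ satisfies*
$$12\,\|x^*-a\|_w\sqrt{\frac{\kappa}{\delta T}}+2|A|\log K\le T. \tag{7}$$
*Then the output of Algorithm 1 has gap at most $\delta$.*

*Proof.* Suppose not. Since $f(x)$ never increases, the gap exceeds $\delta$ throughout the stage. There are then fewer than $6T$ descents.

Let $\xi=(x^*-a)/b$, with positive and negative parts $\xi_+$ and $\xi_-$. Let $E^*$ be the unit ball centered at $c^*=(\xi_++\mathbf 1,\ \xi_-+\mathbf 1)$. It lies in the orthant, and $Dc^*=\xi$. Condition (7) reads $2\|\xi\|_w+2|A|\log K\le T$, so
$$\Phi(c^*,I)=\sum_j(1+\log w_j-w_j)-2\|\xi\|_w\ge-T .$$

We show by induction that $E^*\subseteq\Omega$ throughout. Assume this at the start of an iteration that is not a descent. Then $V(\Omega)\ge-T$, and (5) gives $\|\zeta\|_w\le T+\frac1{40}$. Since $\|\xi\|_w\le T/2$,
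$$\|\zeta-\xi\|_w\le2T,\qquad\eta\|\zeta-\xi\|\le\eta K\|\zeta-\xi\|_w\le2. \tag{8}$$

Apply (3) at $u=(1-\frac1T)x+\frac1Tx^*$, for which $u-y=\frac bT(\xi-\zeta)$. Convexity gives $f(u)<f(x)-\frac\delta T$, and the failed descent test gives $f(z)>f(x)-\frac\delta{2T}$. After multiplication by $T$,
$$b\langle g,\zeta-\xi\rangle+b\eta\|g\|\|\zeta-\xi\|>\frac\delta2+\frac{T\|g\|^2}{2\kappa}\ge\|g\|\sqrt{\frac{\delta T}{\kappa}}=6b\|g\|.$$
Hence $g\ne0$, and the iteration makes a cut. By (8), $\langle g/\|g\|,\zeta-\xi\rangle\ge4$. Thresholding changes this inner product by at most $\|\zeta-\xi\|_w/T\le2$. Therefore
$$\langle\tilde g,\zeta-\xi\rangle\ge2\ge\|D^\top\tilde g\|.$$
It follows that $\tilde g\neq0$ and that $E^*$ satisfies the new constraint. This completes the induction.

The boundary of the cut passes through the center found in step 1. No ellipsoid in the new polyhedron has this center in its interior, so by Lemma 2 the cut decreases $V$ by more than $\frac1{40}$. Since $V$ stays in $[-T,0]$, there are fewer than $40T$ cuts. This contradicts the total of $46T$ iterations. ∎

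**Theorem 1 (Cube-root complexity of the outer loop).**

*(a) Under (S), the strategy with known sparsity reaches a gap of $2^{-\ell}\Delta_0$, for any integer $\ell\ge1$, in $O\big((1+(sq)^{1/3})\,\ell\big)$ steps.*

*(b) If some minimizer satisfies $\|x^*-x_0\|_1\le R$, the strategy with known radius reaches a gap of $\varepsilon$ in $O\big(1+(\kappa R^2/\varepsilon)^{1/3}\big)$ steps.*

*The constants are absolute.*

*Proof.* When $A=\emptyset$, condition (7) is $T^3\ge144\kappa\|x^*-a\|_1^2/\delta$.

(a) Suppose that a stage starts with gap at most $4\delta$. Then $\|x-x^*\|^2\le8\delta/\mu$. The anchor is a best $s$-sparse approximation of $x$, so $\|a-x^*\|\le2\|x-x^*\|$. The vector $a-x^*$ is $2s$-sparse, so $\|a-x^*\|_1^2\le64s\delta/\mu$. Since $21^3\ge144\cdot64$, Proposition 1 applies, and $\lceil\ell/2\rceil$ stages suffice.

(b) By (3) at $u=x^*$, the initial step has gap at most $\frac54\|g\|R-\frac{\|g\|^2}{2\kappa}\le\kappa R^2$. Proposition 1 then applies to every stage. The stage lengths grow geometrically, and summing them gives the bound. ∎

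### 4.4 Separating the condition number from the accuracy

Theorem 1(a) charges every stage for the search of the whole support. However, a coordinate that has been located costs only $O(\log K)$ in (7), and a coordinate far below the current error costs almost nothing. Each coordinate should therefore be expensive at only a few scales. The next lemma makes this precise.

**Lemma 3 (Mass of the undetected coordinates).** *Let $x^*$ be $s$-sparse. Let $r_j=2^{-j/2}r_0$ for $j\in\mathbb Z$, with $r_0>0$, and define*
$$\rho_j=\frac1{r_j}\max\big\{\|x^*_S\|_1:\ S\subseteq\{1,\dots,d\},\ \|x^*_S\|\le r_j\big\}.$$
*Then $\rho_j\le\sqrt s$, and $\sum_{j=0}^{\ell-1}\rho_j^{2/3}=O\big(s^{1/3}\min(s,\ell)^{2/3}\big)$.*

*Proof.* The first claim is the Cauchy–Schwarz inequality. Sort the nonzero magnitudes of $x^*$ as $\alpha_1\le\alpha_2\le\cdots$. Let $m_j$ be the largest $m\ge0$ with $\alpha_1^2+\dots+\alpha_m^2\le r_j^2$, and let $s_j=m_j-m_{j+1}$. The $s_j$ are nonnegative integers with sum at most $s$.

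Consider $S$ with $\|x_S^*\|\le r_j$. For each $i\ge j$, the entries with rank in $(m_{i+1},m_i]$ have $\ell_1$-norm at most $r_i\sqrt{s_i}$. These intervals cover all ranks up to $m_j$.

If $S$ contains $k$ entries of rank above $m_j$, then
$$\alpha_1^2+\dots+\alpha_{m_j+k}^2\le2r_j^2=r_{j-1}^2.$$
Hence $k\le s_{j-1}$, and these entries have $\ell_1$-norm at most $r_j\sqrt{s_{j-1}}$. Altogether,
$$\rho_j\le\sum_{t\ge-1}2^{-t/2}\sqrt{s_{j+t}},\qquad\text{so}\qquad\rho_j^{2/3}\le\sum_{t\ge-1}2^{-t/3}s_{j+t}^{1/3}.$$
For fixed $t$, the sum $\sum_{j=0}^{\ell-1}s_{j+t}^{1/3}$ has at most $\min(s,\ell)$ nonzero terms. By Hölder's inequality it is at most $s^{1/3}\min(s,\ell)^{2/3}$. Summing over $t$ concludes the proof. ∎

**Theorem 2 (Adaptive strategy).** *Assume (S), $q\ge2$ and $s\le\sqrt q$. For every integer $\ell\ge1$, the adaptive strategy divides the initial gap by $2^\ell$ within*
$$O\Big(\log^2q\,\Big[s\ell\log q+(sq)^{1/3}\min(s,\ell)^{2/3}\Big]\Big)$$
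*steps, counted over all threads.*

*Proof.* Let $\Delta_j=2^{-j}(f(x_0)-f^*)$ and $r_j^2=8\Delta_j/\mu$. Say that a point is *at level $j$* if its gap lies in $(\Delta_j/2,\Delta_j]$. Let $T_j$ be the smallest power of two such that
$$T_j\ge\max\{4s\log K,\ 53(q\rho_j^2)^{1/3}\}.$$
Since $\rho_j^2\le s\le\sqrt q$, we have $4\le T_j\le106q$, so some thread has size $T_j$.

We claim that a cycle of size $T=T_j$, started from any $x$ at level $j$, halves the gap $\Delta$ of $x$. Apply (3) to the first step of the cycle, at $u=x$ and at $u=x^*$. With (S), this gives
$$\Delta\ge G,\qquad f(z)-f^*\le\tfrac54\|g\|\sqrt{2\Delta/\mu}.$$
Either $z$ already halves the gap, or $G\le\Delta\le25qG$. In the latter case, one of the targets tried satisfies $2\delta<\Delta\le4\delta$. We verify (7) for this target by bounding three contributions.

- By construction, $2|A|\log K\le T/2$.
- On $A$, we have $\|(x^*-a)_A\|_1\le\sqrt T\,\|x^*-x\|\le\sqrt{8T\delta/\mu}$. These coordinates contribute at most $12\sqrt{8q}/K\le1\le T/4$.
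- Since $|A|\ge\min(s,d)$, we have $\|a-x\|\le\|x^*-x\|$. Hence $\|x^*_{A^c}\|\le\|x^*-a\|\le2\|x^*-x\|\le r_j$, and so $\|x^*_{A^c}\|_1\le\rho_jr_j$. Also $\delta\ge\Delta_j/8=\mu r_j^2/64$. These coordinates contribute at most $96\rho_j\sqrt{q/T}$, which is at most $T/4$ because $53^3\ge384^2$.

Proposition 1 now proves the claim.

Consequently, the best known point remains at level $j$ for at most two cycles of the thread $T_j$: the one in progress and the next one. A cycle has $O(T_j\log q)$ steps and there are $O(\log q)$ threads. The total is $O(\log^2q\sum_{j<\ell}T_j)$, and Lemma 3 bounds the sum. ∎

### 4.5 Complexity analysis of the inner loop

As in [12], we assume that $\mathcal M$, applied to $h$, produces iterates $z_t$ with
$$\mathbb E[h(z_t)-\min h]\le C_{\mathcal M}(1-\tau_{\mathcal M})^t(h(z_0)-\min h).$$
We also use the warm start of [12, Section 4.4]: one proximal gradient step on $h$ from $y$ gives a point $z_0$ with $h(z_0)-\min h\le\frac{L+\kappa}2\|y-p(y)\|^2$.

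**Proposition 2 (Cost of a step).** *Let $\eta\in(0,\frac14]$ and $\rho\in(0,1)$. With probability at least $1-\rho$, the method $\mathcal M$ yields an $\eta$-step after*
$$\Big\lceil\frac1{\tau_{\mathcal M}}\log\frac{4C_{\mathcal M}(L+\kappa)}{\kappa\eta^2\rho}\Big\rceil$$
*iterations.*

*Proof.* Let $p=p(y)$. By Markov's inequality, with probability at least $1-\rho$ the output satisfies $h(z)-\min h\le\frac{\eta^2\kappa}8\|y-p\|^2$. Strong convexity then gives $\|z-p\|\le\frac\eta2\|y-p\|$, so $\|y-p\|\le2\|y-z\|$. Condition (4) follows. ∎

**Proposition 3 (Cost of the metric).** *Apart from computing $(z,g)$ and $f(z)$, an iteration of Algorithm 1 can be performed with $O(d)+\mathrm{poly}(T,|A|,\log K)$ operations on real numbers.*

*Proof.* Each cut has at most $T^2$ nonzero entries outside $A$. The set $J\subseteq\{1,\dots,2d\}$ of variables that occur in some cut therefore has size $O(T^3+|A|)$.

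The problem in step 1 reduces to these variables. An ellipsoid in the variables $J$ extends to a feasible one with the same score, by taking $B$ block diagonal with $c_j=B_{jj}=1/w_j$ for $j\notin J$. Conversely, projecting an ellipsoid onto $J$ does not decrease its score, because the Hadamard–Fischer inequality gives $\det B^2\le\det\big((B^2)_{JJ}\big)\prod_{j\notin J}c_j^2$.

The reduced problem is an explicit convex program in $O(|J|^2)$ variables. It only has to be solved when $V(\Omega)\ge-T$. Let $P$ denote a polynomial in $T$, $|A|$ and $\log K$. By (5), the optimum satisfies $c_j=O(KT)$ and $\|B\|_F\le\|c\|$. It also satisfies $\log\det B\ge-T-|J|$, so $B\succeq e^{-P}I$. Multiplying this $B$ by $1-\frac1{200|J|}$ gives the center of a ball of radius $e^{-P}$ consisting of feasible $\frac1{40}$-optimal points. The ellipsoid method [17] therefore finds such a point in polynomially many iterations. ∎

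### 4.6 Global complexity of Carve

**Example 1 (Full gradients).** Take $\kappa=L$ and use Lemma 1(a). A step costs one gradient, one proximal operation and one function value. The method is deterministic, and Theorems 1 and 2 hold with $q=Q$.

For finite sums, take $\kappa=L/n$ and let $\mathcal M$ be proximal SVRG. The sub-problems have condition number $n+1$. This method then divides their expected gap by a constant factor with $O(n)$ component gradients [22].

**Theorem 3 (Global complexity for finite sums).** *With probability at least $1-\rho$, Carve with SVRG uses the following number of component evaluations and proximal operations.*

*(a) Under (S), to reach a gap of $2^{-\ell}\Delta_0$:*
$$\tilde O\big((n+n^{2/3}(sQ)^{1/3})\,\ell\big).$$

*(b) Under (S), with $Q\ge2n$ and an unknown $s\le\sqrt{Q/n}$, to divide the gap by $2^\ell$:*
$$\tilde O\big(ns\ell+n^{2/3}(sQ)^{1/3}\min(s,\ell)^{2/3}\big).$$

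*(c) If $\|x^*-x_0\|_1\le R$, to reach a gap of $\varepsilon$:*
$$\tilde O\big(n+n^{2/3}(LR^2/\varepsilon)^{1/3}\big).$$

*The notation hides logarithms of $n$, $sQ$, $\ell$, $LR^2/\varepsilon$ and $1/\rho$. It hides no dependence on $d$.*

*Proof.* Apply Proposition 2 to the $t$-th step with failure probability $\rho/(2t^2)$. All steps are then valid with probability at least $1-\rho$. The $t$-th one costs $O(n\log(nKTt/\rho))$ evaluations, including the pass that computes $f(z)$. It remains to multiply by the counts of Theorems 1 and 2, with $q=Q/n$. ∎

The gain also holds for running time. Suppose that a component evaluation and a proximal operation cost $O(d)$. By Proposition 3, the number of operations in (a) is $d$ times the displayed bound, plus $\ell\cdot\mathrm{poly}(1+sQ/n)$.

## 5 Lower bounds

### 5.1 Gradient and proximal oracles

The first bound applies even to methods that receive the exact values of $p(y)$ and $f(p(y))$ at each query $y$. We count the output of a method as its last query.

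**Theorem 4 (Lower bound for sparse solutions).** *Let $s\ge1$ and $\ell\ge4$ be integers. Let $q=\kappa/\mu\ge4096s^2$, $d\ge sq^{1/3}$ and $\Delta_0>0$. For every deterministic method, there is a $\mu$-strongly convex function $f$ on $\mathbb R^d$, with an $s$-sparse minimizer and $f(0)-f^*\le\Delta_0$, such that the queries $y_t$ satisfy*
$$F(y_t)-f^*>2^{-\ell}\Delta_0\qquad\text{for all }\ t\le c\,\big[s\ell+(sq)^{1/3}\min(s,\ell)^{2/3}\big].$$
*Here $c>0$ is an absolute constant.*

The proof is in Appendix A. Since $f\ge F$, Theorem 2 is optimal in this range up to $O(\log^3q)$. Theorem 1(a) is optimal up to a constant factor when $\ell\ge4$ is fixed.

**Corollary 1 (Minimax complexity).** *Let $Q\ge4097$, $\ell\ge4$ and $d\ge sQ^{1/3}$. Consider smooth strongly convex functions on $\mathbb R^d$ with condition number $Q$ and an $s$-sparse minimizer. The deterministic first-order complexity of dividing the gap by $2^\ell$ is within a factor $O(\log^3Q)$ of*
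$$\min\Big\{\sqrt Q\,\ell,\ \ s\ell+(sQ)^{1/3}\min(s,\ell)^{2/3}\Big\}.$$

*Proof.* Take $q=Q-1$ in Theorem 4. The envelope $F$ belongs to the class, and $F(0)-f^*\le\Delta_0$. Its value and gradient at $y$ are determined by $p(y)$ and $f(p(y))$. This proves the lower bound for $s\le\sqrt q/64$. For larger $s$, the same theorem with sparsity $\lfloor\sqrt q/64\rfloor$ gives $\Omega(\sqrt Q\,\ell)$. The upper bound follows from Example 1 when $s\le\sqrt Q$, and from Nesterov's method otherwise. ∎

### 5.2 Randomized incremental methods

Here a query $(j,x)$ returns $f_j(x)$ and $\nabla f_j(x)$. The point $x$ is unrestricted.

**Theorem 5 (Lower bound for finite sums).** *Let $n\ge2$ and $T\ge1$ be integers, $0\le\mu\le L/(128nT^2)$ and $d\ge100nT^5$. For every randomized method making fewer than $nT/4$ queries, there is an instance of (1), with $\psi=\frac\mu2\|\cdot\|^2$, such that:*

- *$f$ has a $T$-sparse minimizer, whose $\ell_1$-norm is at most $T$ when $\mu=0$;*
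- *$f(0)-f^*\le LT/(2n)$;*
- *with probability at least $\frac13$, the output has gap at least $L/(256nT)$.*

The proof is in Appendix B. The theorem has two consequences.

First, take $\mu=0$ and replace $f$ by $(R/T)^2f(T\cdot/R)$, with $T=\lfloor(LR^2/(512n\varepsilon))^{1/3}\rfloor$. This gives the lower bound $\Omega(n^{2/3}(LR^2/\varepsilon)^{1/3})$ whenever $LR^2/\varepsilon\ge512n$. It matches Theorem 3(c) up to logarithms.

Second, for $Q\ge128n$, take $T=\min\{s,\lfloor\sqrt{Q/(128n)}\rfloor\}$. Dividing the gap by $256T^2$ then requires $\Omega(\min\{ns,\sqrt{nQ}\})$ queries. Thus Catalyst is optimal up to logarithms at this accuracy when $s\ge\sqrt{Q/n}$, whereas Theorem 3(a) improves on it below this threshold. The choice $s\approx\sqrt{Q/n}$ also shows that $n^{2/3}(sQ)^{1/3}$ is optimal, up to logarithms, among bounds that depend only on $n$ and the product $sQ$.

## 6 Discussions and concluding remarks

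### 6.1 Discussion of convergence rates

Two gaps remain. Theorem 4 is proved only for deterministic methods. For randomized methods on finite sums with $s\ll\sqrt{Q/n}$, we have not determined the complexity as a function of $n$, $s$ and $Q$ separately.

### 6.2 Concluding remarks

A variable metric on the Moreau envelope can improve on generic Nesterov acceleration in the worst case, and a sparse solution is all that it needs. Our analysis does not cover the L-BFGS metric of QNing. The constants and the polynomial in Proposition 3 are large, and we make no claim about practical speed. It would be valuable to obtain the same guarantee from a metric update that costs only a few vector operations.

## A Proof of Theorem 4

We build a resisting oracle from a maximum of functions with decreasing offsets, following the principle of [17, 9]. The additional difficulty is to keep the minimizer exactly sparse over many scales. By rescaling, we may take $\mu=1$ and $\kappa=q$, and choose the value of $\Delta_0$.

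**Lemma 4 (One new piece per query).** *Let $\varphi$ be a finite convex function, or $\varphi\equiv-\infty$. Let $W$ be the maximum of finitely many finite convex functions whose pairwise differences are $2\beta$-Lipschitz. For every $y$, one of these functions $P$ has the following property: the proximal point $p$ of $\varphi^+=\max(\varphi,P)$ at $y$ satisfies $W(p)\le\varphi^+(p)+4\beta^2/q$.*

*Proof.* Let $p'$ be the proximal point of $\max(\varphi,W)$ at $y$, and choose $P$ with $P(p')=W(p')$. The function $e=\max(\varphi,W)-\varphi^+$ satisfies
$$0\le e\le W-P\le2\beta\|\cdot-p'\|.$$
Adding the strong convexity inequalities of the two proximal problems gives
$$q\|p-p'\|^2\le e(p)-e(p')\le2\beta\|p-p'\|.$$
Hence $e(p)\le4\beta^2/q$. ∎

### A.1 The adversary

There are $m$ levels $j=0,\dots,m-1$, each lasting $N$ queries. We will choose integers $k\le M$ with $1024M^2N\le kq$. Define
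$$\theta_j=4^{-j},\qquad o_j=k\theta_j^2,\qquad\beta_j=16M\theta_j,\qquad\gamma_j=4\beta_j^2/q,$$
so that $N\gamma_j\le o_j$.

Level $j$ has a center $c_j$, with $c_0=0$, and a finite family of convex $1$-Lipschitz functions called *tests*. The set of available tests can only shrink during a level. At the $i$-th query of level $j$, the candidates are
$$\tfrac12\|x-c_j\|^2+\beta_j\pi(x)-o_j-(i-1)\gamma_j,\qquad\pi\text{ an available test}.$$
Let $t$ be the overall index of this query, and let $W_t$ be the maximum of the candidates.

Starting from $\varphi_0\equiv-\infty$, the adversary selects a candidate $P_t$ by Lemma 4 and sets $\varphi_t=\max(\varphi_{t-1},P_t)$. It answers with the proximal point $p_t$ of $\varphi_t$ at $y_t$ and the value $\varphi_t(p_t)$. Define
$$U_t=\max(\varphi_t,\ W_t-\gamma_j).$$
By Lemma 4, $U_t(p_t)=\varphi_t(p_t)$.

At the end of the level, the adversary chooses $c_{j+1}$ with $\|c_{j+1}-c_j\|^2=o_j$. The final function is
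$$f=\max\big(\varphi_{mN},\ \tfrac12\|\cdot-c_m\|^2\big),$$
which is $1$-strongly convex. The two constructions below have the following properties.

- **(P1)** Every selected test is nonpositive at $c_m$.
- **(P2)** For each level $j$, there is a function $\nu\ge0$ such that, at the last query $t$ of that level,
$$U_t(x)\ge\tfrac12\|x-c_{j+1}\|^2+\beta_{j+1}\nu(x)+o_j\quad\text{for all }x.$$
Moreover, every test $\pi$ of level $j+1$, if that level exists, satisfies $\beta_{j+1}\pi\le\beta_{j+1}\nu+o_j$.
- **(P3)** Every test of level $0$ satisfies $\beta_0\pi(0)\le16o_0$.

We first derive a lower bound from these properties.

*The minimizer is $c_m$.* The triangle inequality gives $\frac12\|c_m-c_j\|^2\le\frac12(\frac43)^2o_j\le o_j$. With (P1), every $P_t$ is nonpositive at $c_m$. Thus $f(c_m)=0=f^*$.

*The answers are those of $f$.* We have $W_{t+1}\le U_t$ for every $t<mN$. Within a level this follows from $W_{t+1}\le W_t-\gamma_j$, and between levels it follows from (P2). Hence $U_{t+1}\le U_t$. Property (P2) also gives $f\le U_{mN}$. Therefore $\varphi_t\le f\le U_t$ for every $t$, with equality at $p_t$. It follows that $p_t$ is the proximal point of $f$ at $y_t$, and that the reported value is $f(p_t)$.

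*No query is accurate.* By (P3), $f(0)\le U_1(0)\le W_1(0)\le15o_0$. Set $\Delta_0=15o_0$. For every $t\le mN$,
$$F(y_t)\ge f(p_t)=U_t(p_t)\ge U_{mN}(p_t)\ge o_{m-1}>16^{-m}\Delta_0 .$$
This gives a lower bound of $mN$ queries whenever $m\le\ell/4$.

### A.2 Hiding the support

Take
$$m=\min(s,\lfloor\ell/4\rfloor),\qquad k=\lfloor s/m\rfloor,\qquad N=\lfloor(kq)^{1/3}/16\rfloor,\qquad M=2N.$$
Then $1024M^2N\le kq$. The assumption $q\ge4096s^2$ gives $N\ge k$. We also have $2mN\le sq^{1/3}\le d$.

Level $j$ starts with a set $I_j$ of unused coordinates, on which $c_j$ vanishes. Initially $I_0=\{1,\dots,d\}$. Choose $S_j\subseteq I_j$ of size $M$, and put $\sigma_j=k\theta_j/M$, so that $\beta_j\sigma_j=16o_j$. The tests are
$$|x_i|\quad(i\in I_j)\qquad\text{and}\qquad\sigma_j-\frac1M\sum_{i\in S_j}x_i .$$
The last test is always available. When $|x_i|$ is selected, it becomes unavailable and the coordinate $i$ is discarded.

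After $N$ queries, at least $N\ge k$ coordinates of $S_j$ have not been discarded. Choose $k$ of them, and add $\theta_j$ to each to form $c_{j+1}$. Remove them and the discarded coordinates from $I_j$ to form $I_{j+1}$. Each level uses at most $2N$ coordinates, so the sets $S_j$ exist. The point $c_m$ has $mk\le s$ nonzero entries.

The point $c_m$ is nonnegative, vanishes on discarded coordinates, and has $k$ entries equal to $\theta_j$ in $S_j$. This proves (P1). Property (P3) is immediate.

For (P2), let $\nu(x)=\max_{i\in I_j}|x_i|$. At the last query of the level, every test has been selected or is available. The maximum of the tests is at least $\max(\nu,\sigma_j-\nu)\ge\nu/2+\sigma_j/4$, and all offsets are at most $o_j+N\gamma_j\le2o_j$. Hence
$$U_t(x)\ge\tfrac12\|x-c_j\|^2+\tfrac12\beta_j\nu(x)+2o_j .$$
Moreover,
$$\tfrac12\|x-c_j\|^2\ge\tfrac12\|x-c_{j+1}\|^2-k\theta_j\nu(x)-\tfrac12o_j ,$$
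and $k\theta_j\le\beta_j/4=\beta_{j+1}$. This proves the first part of (P2). The tests of the next level are at most $\nu+\sigma_{j+1}$, and $\beta_{j+1}\sigma_{j+1}=o_j$. This proves the second part.

The resulting lower bound is $mN=\Omega\big((sq)^{1/3}\min(s,\ell)^{2/3}\big)$.

### A.3 Hiding the values

Take $m=\lfloor\ell/4\rfloor$ and $k=M=N=s$, so that $1024M^2N\le kq$. The tests of level $j$ are
$$|x_i-c_{j,i}-e\theta_j|-\theta_j/3,\qquad i\le s,\quad e\in\{-1,1\}.$$
When the test $(i,e)$ is selected, set $c_{j+1,i}=c_{j,i}+e\theta_j$ and withdraw both tests of coordinate $i$. Each of the $s$ queries fixes one coordinate. All centers are supported on the first $s$ coordinates.

Property (P1) holds because $|c_{m,i}-c_{j+1,i}|\le\theta_j/3$. Property (P3) is immediate.

For (P2), let $\nu(x)=\max_{i\le s}|x_i-c_{j+1,i}|$. The maximum of the selected tests is $\nu-\theta_j/3$. At the last query, both tests of one coordinate are available, and their maximum is at least $2\theta_j/3$. Averaging these two bounds and using $\beta_j\theta_j=16o_j$ gives
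$$U_t(x)\ge\tfrac12\|x-c_j\|^2+\tfrac12\beta_j\nu(x)+\tfrac23o_j .$$
Moreover,
$$\tfrac12\|x-c_j\|^2\ge\tfrac12\|x-c_{j+1}\|^2-s\theta_j\nu(x)+\tfrac12o_j ,$$
and $s\theta_j\le\beta_j/4$. This proves the first part of (P2). The tests of the next level are at most $\nu+\theta_{j+1}$, and $\beta_{j+1}\theta_{j+1}=o_j$. This proves the second part.

The resulting lower bound is $mN=\Omega(s\ell)$. Choosing the construction with the larger bound proves Theorem 4. ∎

## B Proof of Theorem 5

We distribute the links of one chain among the components, as in [10, 7]. We place the chain on random coordinates so that the solution is sparse.

**The instance.** Draw distinct coordinates $i_1,\dots,i_T$ uniformly at random. Set $a_0=1$, and draw each *owner* $a_t$ uniformly from $\{1,\dots,n\}\setminus\{a_{t-1}\}$, independently of the coordinates. With $\gamma=1/(2T)$ and the convention $x_{i_0}=1$, define the links
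$$v_t(x)=x_{i_{t-1}}-x_{i_t}-\gamma,\qquad t=1,\dots,T.$$
Let $C_j$ be the set of points with $\|x\|\le\sqrt T$ and $v_t(x)\le0$ for all $t$ owned by $j$. The function $f_j=\frac L2\operatorname{dist}(\cdot,C_j)^2$ is convex with an $L$-Lipschitz gradient.

Let $\bar x$ have entries $\bar x_{i_t}=1-t\gamma$ and be zero elsewhere. It belongs to every $C_j$, so
$$f^*\le\mu T/2\le L/(256nT).$$
If $\mu=0$, then $\bar x$ is a minimizer and $\|\bar x\|_1\le T$. If $\mu>0$, the minimizer is unique. It vanishes outside $\{i_1,\dots,i_T\}$, since $f$ is invariant under a sign change of any other coordinate. Finally, only $C_{a_1}$ excludes the origin, so $f(0)\le LT/(2n)$.

**Points that miss the last coordinate are inaccurate.** Suppose that $x_{i_T}\le\gamma/2$. Then $\sum_tv_t(x)\ge\frac14$, and hence $\sum_tv_t(x)_+^2\ge\frac1{16T}$. Each link involves at most two coordinates, and each coordinate occurs in at most two links. Comparing $x$ with its projection onto $C_j$ therefore gives
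$$\sum_{t:\,a_t=j}v_t(x)_+^2\le4\operatorname{dist}(x,C_j)^2.$$
Thus $f(x)\ge L/(128nT)$, and the gap is at least $L/(256nT)$. Projection onto the ball of radius $\sqrt T$ does not increase $f$, so we may assume that the output lies in this ball.

**An idealized oracle.** Fix the random seed of the method. The idealized oracle has a state $t$, initially $0$. On a query $(j,x)$, it first increments $t$ if $t<T$ and $j=a_{t+1}$. It then answers as if only the links $1,\dots,t$ existed, using the projection $p$ of $x$ onto the corresponding relaxation of $C_j$.

Consecutive links have different owners. Hence any omitted link owned by $j$ has index at least $t+2$, and involves only the coordinates $i_{t+1},\dots,i_T$. If $|p_i|\le\gamma/2$ on these coordinates, then $p\in C_j$, and the idealized answer is the true one.

A point of the ball has at most $16T^3$ entries larger than $\gamma/2$ in magnitude. Given the idealized history and $i_1,\dots,i_t$, each later coordinate is uniform over at least $d-T$ possibilities. Consider the event that some projection, or the output, has such an entry on a coordinate that is unrevealed at that time. There are at most $nT$ of these points, so this event has probability at most
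$$nT\cdot\frac{16T^4}{d-T}\le\frac16 .$$

**Progress is slow.** In the idealized process, the answers in state $t$ reveal nothing about $a_{t+1}$ except the indices already tried. Conditionally on the past, leaving this state therefore takes at least $n/2$ queries with probability at least $\frac12$. Continuing the method arbitrarily after it stops, the number of such slow states stochastically dominates a binomial variable with parameters $(T,\frac12)$. With probability at least $\frac12$, it is at least $T/2$. In that case, fewer than $nT/4$ queries do not reach state $T$.

Hence, with probability at least $\frac12-\frac16=\frac13$, the true and idealized runs coincide and the output satisfies $x_{i_T}\le\gamma/2$. This holds for every seed, so averaging gives a fixed instance on which the randomized method fails with probability at least $\frac13$. ∎
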